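# Second Order Global Convergence of Line Search Filter Methods with Perturbed Hessian Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wächter and Biegler proved that their line search filter method, applied to a barrier problem, has at least one first order stationary limit point. This conclusion is strengthened here without changing the filter, the switching condition, or the line search. As in their work, we consider nonterminating runs with bounded iterates and uniformly regular linear systems. If restoration steps near the feasible set reduce the infeasibility by a fixed factor and have scaled length at most proportional to it, then the barrier function values converge and *every* limit point is stationary. For twice continuously differentiable data, we then add an arbitrarily small rank-one term to the usual regularization of an asymptotically exact Hessian. With this choice, *every limit point satisfies the second order necessary conditions*. The result holds almost surely for a random perturbation, and without exception for a certain deterministic one. No direction of negative curvature is computed, and saddle points may be non-isolated and have a singular reduced Hessian. A variant without second derivatives, based on a matrix that dominates the reduced Hessian, is also covered.

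**Keywords:** nonlinear programming – filter method – line search – barrier method – global convergence – second order optimality conditions – saddle points

## 1 Introduction

Filter methods, introduced by Fletcher and Leyffer [6], judge a trial point by two separate measures, the objective value and the constraint violation. Convergence proofs were first given for trust region versions [5, 7]. Wächter and Biegler [23] (see also the journal version [24]) developed a line search version, on which the solver IPOPT is built [25]. Their main global result [23, Theorem 2] states that all limit points are feasible and that one of them is first order stationary.

That theorem leaves room for non-stationary limit points, and [23, Remark 5] explains why no better statement is available for an unrestricted restoration phase. It also allows the stationary limit point to be a saddle point or a maximizer.

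The first difficulty has been resolved for other filter algorithms. Gonzaga, Karas, and Vanti [9] obtain stationarity of all limit points by enlarging the filter, and Karas, Oening, and Ribeiro [10] by slanting its envelope. In both cases each iteration consists of a feasibility phase and an optimality phase. These results are of first order.

Second order guarantees are known for methods that use a merit function together with steps that exploit negative curvature. Examples are [1, 4, 8] and the recent algorithms [3, 18], which come with complexity bounds. We are not aware of such a guarantee for a filter method for constrained problems.

A different line of work shows that saddle points can be avoided without looking for negative curvature, either by a random starting point [12, 16] or by noise [2, 19, 20]. Line searches are a known obstacle here: the result of Muşat and Boumal [15] for unconstrained gradient descent uses a modified Armijo rule under which the step size eventually becomes constant. The unconstrained line search method of [26] avoids strict saddle points, but it does detect and use non-positive curvature. A filter adds three further obstacles:

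- The objective values are not monotone.
- The step sizes depend on the whole history, and no positive lower bound for them is available.
- The restoration phase may intervene arbitrarily close to a saddle point.

In this paper we show that the acceptance mechanism of [23] nevertheless yields second order convergence. We restrict only two components that [23] leaves to the user, the restoration procedure and the Hessian approximation. The results are asymptotic and concern runs that do not stop at an exact first order point.

Section 2 states the algorithm and the choice of the Hessian approximation. In Sections 3.1–3.3 we assume, besides boundedness and regularity conditions as in [23], that restoration steps near the feasible set are short and reduce the infeasibility. We prove that the barrier function values converge and that all limit points are stationary. Section 3.4 contains the main result, Theorem 3: for $C^2$ data and the Hessian approximations of Section 2, all limit points are second order stationary. Section 4 deduces convergence of the whole sequence to a strict local minimizer when one limit point is nondegenerate. Section 5 shows by examples that two simpler choices of the Hessian approximation fail.

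*Notation.* Norms are Euclidean, except that any fixed norm may be used in the infeasibility measure. We write $X=\operatorname{diag}(x)$, $e$ for the vector of ones, and $B^+$ for the pseudoinverse of $B$. The letter $C$ denotes a positive constant that may change from line to line. Constants may depend on the run, but not on the iteration.

## 2 A Line Search Filter Method with Perturbed Regularization

For the problem $\min\{f(x): c(x)=0,\ x\ge 0\}$ with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $m<n$, we consider the barrier problem

$$\min_{x>0}\ \varphi(x):=f(x)-\mu\sum_{i=1}^n\ln x^{(i)}\qquad\text{s.t.}\quad c(x)=0 \tag{1}$$

with fixed $\mu>0$. Let $A(x)=\nabla c(x)$, $\theta(x)=\|c(x)\|$, and $\mathcal L(x,\lambda)=\varphi(x)+\lambda^Tc(x)$. We abbreviate $\varphi_k=\varphi(x_k)$, $\theta_k=\theta(x_k)$, and so on.

The search direction is obtained from

$$\begin{bmatrix}H_k&A_k\\A_k^T&0\end{bmatrix}\begin{pmatrix}d_k\\ \lambda_k^+\end{pmatrix}=-\begin{pmatrix}\nabla\varphi(x_k)\\c(x_k)\end{pmatrix} \tag{2}$$

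with a symmetric matrix $H_k$. Put $D_k:=-\nabla\varphi(x_k)^Td_k$. The *switching condition* for a step size $\alpha$ is

$$D_k>0\quad\text{and}\quad \alpha D_k^{s_\varphi}>\kappa\,\theta_k^{s_\theta}. \tag{3}$$

A trial point $y$ with step size $\alpha$ is *accepted* if $(\theta(y),\varphi(y))$ lies outside the filter $\mathcal F_k$ and

$$\varphi(y)\le\varphi_k-\eta_\varphi\alpha D_k\qquad\text{if (3) holds,} \tag{4}$$

$$\theta(y)\le(1-\gamma_\theta)\theta_k\ \text{ or }\ \varphi(y)\le\varphi_k-\gamma_\varphi\theta_k\qquad\text{if (3) fails.} \tag{5}$$

To *augment* the filter means to set

$$\mathcal F_{k+1}=\mathcal F_k\cup\{(\theta,\varphi):\ \theta\ge(1-\gamma_\theta)\theta_k,\ \varphi\ge\varphi_k-\gamma_\varphi\theta_k\}.$$

Otherwise $\mathcal F_{k+1}=\mathcal F_k$. The step sizes are limited by

$$\alpha_k^{\max}=\max\{\alpha\in(0,1]:x_k+\alpha d_k\ge(1-\tau)x_k\},$$

$$\alpha_k^{\min}=\gamma_\alpha\min\{\gamma_\theta,\ \gamma_\varphi\theta_k/D_k,\ \kappa\theta_k^{s_\theta}/D_k^{s_\varphi}\},$$

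where the last two entries of the minimum are dropped if $D_k\le0$. The following is Algorithm I of [23], with one of the second order corrections admitted there as an option.

**Algorithm I**

*Data:* $x_0>0$; $\theta_{\max}\in(\theta_0,\infty]$; $\gamma_\theta,\gamma_\varphi,\tau\in(0,1)$; $\gamma_\alpha\in(0,1]$; $\eta_\varphi\in(0,\frac12)$; $\kappa>0$; $s_\theta>1$; $s_\varphi>2s_\theta$; $0<\tau_1\le\tau_2<1$.

1. *Initialization.* Set $\mathcal F_0=\{(\theta,\varphi):\theta\ge\theta_{\max}\}$ and $k=0$.
2. *Termination test.* Stop if $x_k$ is a KKT point of (1).
3. *Search direction.* Solve (2). If the system is judged too ill-conditioned, go to Step 6.
4. *Line search.* Start with $\alpha=\alpha_k^{\max}$.
   - 4.1. If $\alpha<\alpha_k^{\min}$, go to Step 6. Otherwise, if $y=x_k+\alpha d_k$ is accepted, go to Step 5.
   - 4.2. (Optional.) If $\alpha=1$, compute $d_k^{\rm soc}$ from (2) with the right hand side $-(0,c(x_k+d_k))$. If $y=x_k+d_k+d_k^{\rm soc}$ satisfies $y\ge(1-\tau)x_k$ and is accepted, go to Step 5.
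   - 4.3. Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and return to Step 4.1.
5. *Regular update.* Set $x_{k+1}=y$ and $\alpha_k=\alpha$. Augment the filter if (3) fails for $\alpha_k$. Increase $k$ and go to Step 2.
6. *Restoration.* Find $y>0$ that satisfies one of the inequalities in (5) and $(\theta(y),\varphi(y))\notin\mathcal F_k$. Set $x_{k+1}=y$ and $\alpha_k=0$. Augment the filter, increase $k$, and go to Step 2.

We denote by $\mathcal A$ the iterations that augment the filter, by $\mathcal R\subseteq\mathcal A$ those that reach Step 6, and by $\mathcal R_{\rm inc}\subseteq\mathcal R$ those that reach it from Step 3. Let $s_k=x_{k+1}-x_k$. By construction, $\theta_k<\theta_{\max}$ for all $k$, and

$$j\in\mathcal A,\ l>j\quad\Longrightarrow\quad\theta_l\le(1-\gamma_\theta)\theta_j\ \text{ or }\ \varphi_l\le\varphi_j-\gamma_\varphi\theta_j. \tag{6}$$

At points $x>0$ where $A(x)$ has full rank, let $P(x)$ be the orthogonal projector onto $\ker A(x)^T$ and let $\lambda(x)$ be the least squares multiplier. We define

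$$r(x):=P(x)\nabla\varphi(x)=\nabla_x\mathcal L(x,\lambda(x)),\qquad \rho(x):=\|r(x)\|+\theta(x),\qquad W(x):=\nabla^2_{xx}\mathcal L(x,\lambda(x)).$$

Such a point is a KKT point exactly if $\rho(x)=0$. A KKT point is *second order stationary* if $W(x)$ is positive semidefinite on $\ker A(x)^T$. Otherwise it is a *strict saddle point*.

*Choice of $H_k$.* We group the iterations into consecutive *epochs*. An epoch ends with the first iteration at which the sum of its step sizes is at least 1, so this sum lies in $[1,2)$. Let $k_j$ be the first iteration of epoch $j$, and let $j(k)$ be the epoch containing iteration $k$.

Fix any $\sigma>0$ and a continuous, symmetric positive definite matrix function $S(x)$ on $\{x>0\}$, for instance $S=I$. At the start of epoch $j$ we select a vector $\xi_j\in\Xi:=\{\xi\in\mathbb R^n:\|\xi\|\le\sigma\}$, and we use

$$H_k=\beta W_k+\delta_k\big(S(x_k)+\xi_{j(k)}\xi_{j(k)}^T\big). \tag{7}$$

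There are two variants.

- **(N)** $\beta=1$, $W_k$ is a symmetric approximation of $W(x_k)$, and $\delta_k\ge0$ is a regularization parameter.
- **(P)** $\beta=0$ and $\delta_k=1$. No second derivatives are evaluated.

*Choice of $\xi_j$.* The *state* of epoch $j$ is

$$u_j:=\big(x,\ r(x)/\rho(x),\ c(x)/\rho(x)\big)\quad\text{at }x=x_{k_j},$$

with $u_j:=0$ if this is undefined. Either of the following rules may be used.

**Rule 1 (random).** Draw $\xi_j$ uniformly from $\Xi$, independently of everything that has happened before.

**Rule 2 (deterministic).** A *task* consists of an open ball $O$ in the state space, with rational center and radius, and a finite nonempty list of rational vectors in $\Xi$. Fix an enumeration of tasks in which every such pair occurs infinitely often. At most one task is active at a time.

At the start of epoch $j$, find the smallest $p\le j$ such that task $p$ is not completed and its ball contains $u_j$. If $p$ exists and no task with index at most $p$ is active, abandon the active task, if any, and activate task $p$ at the beginning of its list. Let $\xi_j$ be the next entry of the active list, or $0$ if no task is active. A task is completed, and ceases to be active, when its last entry has been used.

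**Remark 1** Variant (N) with $S=I$ and $\xi_j=0$ is the usual inertia correction [25]. Given a factorization of the unperturbed system, the rank-one term costs one additional solve by the Sherman–Morrison formula. It vanishes when $\delta_k=0$. Keeping $\xi_j$ fixed for an epoch ensures that its effect does not average out when the filter permits only very short steps. Rule 1 is the one intended for use, and Rule 2 shows that randomness is not essential.

## 3 Global Convergence

### 3.1 Assumptions and Preliminary Results

We use the scaled quantities $\tilde d_k=X_k^{-1}d_k$, $\tilde A_k=X_kA_k$, and $\tilde H_k=X_kH_kX_k$.

**Assumptions G.** *Algorithm I generates an infinite sequence $\{x_k\}$; in particular, it does not stop in Step 2, and Step 6 never fails. Moreover:*

- (G1) *$f$ and $c$ have locally Lipschitz first derivatives on an open set containing $\{x\ge0\}$.*
- (G2) *The sequence $\{x_k\}$ is bounded.*
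- (G3) *For some $\theta_{\rm inc}>0$, no iteration with $\theta_k\le\theta_{\rm inc}$ belongs to $\mathcal R_{\rm inc}$.*
- (G4) *For $k\notin\mathcal R_{\rm inc}$ the matrices $\tilde H_k$ are bounded, $\sigma_{\min}(\tilde A_k)\ge M_A$, and $p^T\tilde H_kp\ge M_H\|p\|^2$ for $p\in\ker\tilde A_k^T$, with constants $M_A,M_H>0$.*

These are Assumptions G of [23], with two adjustments. Smoothness is required on the orthant and not only around the search segments, and the bound is imposed on $\tilde H_k$ instead of $H_k$. The next condition is of a kind familiar from inexact restoration methods [13].

**Assumption R.** *There are $\theta_R,M_R>0$ such that every $k\in\mathcal R$ with $\theta_k\le\theta_R$ satisfies*

$$\theta_{k+1}\le(1-\gamma_\theta)\theta_k\qquad\text{and}\qquad\|X_k^{-1}s_k\|\le M_R\theta_k.$$

The last group of assumptions is not needed before Section 3.4.

**Assumptions H.**

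- (H1) *$f$ and $c$ are twice continuously differentiable on $\{x>0\}$, and $H_k$ is given by (7).*
- (H2) *In variant (N), $W_k-W(x_k)\to0$. In variant (P), $S(x)-W(x)$ is positive definite on $\ker A(x)^T$ at every limit point $x$.*

Remark 2 below shows how to meet (G3), (G4), Assumption R, and (H2). We begin with standard estimates, similar to Lemmas 1–4 of [23].

**Lemma 1** *Under Assumptions G, all $k\notin\mathcal R_{\rm inc}$ satisfy*

$$\|\tilde d_k\|+\|\lambda_k^+\|+|D_k|\le C,\qquad\alpha_k^{\max}\ge1/C,\qquad D_k\ge M_H\|\tilde d_k\|^2-C\theta_k. \tag{8}$$

*If $y=x_k+\alpha d_k$ with $0<\alpha\le\alpha_k^{\max}$, or if $\alpha=1$ and $y\ge(1-\tau)x_k$ is the point of Step 4.2, then*

$$\begin{aligned}\|y-x_k-\alpha d_k\|&\le C\alpha^2\|\tilde d_k\|^2,\\ \theta(y)&\le(1-\alpha)\theta_k+C\alpha^2\|\tilde d_k\|^2,\\ \varphi(y)&\le\varphi_k-\alpha D_k+C\alpha^2\|\tilde d_k\|^2.\end{aligned} \tag{9}$$

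*Finally, $\theta_k>0$ for $k\in\mathcal A$, so that $\Theta_k:=\inf\{\theta:(\theta,\varphi)\in\mathcal F_k\}>0$ for all $k$.*

**Proof.** After scaling by $X_k$, the system (2) has a uniformly bounded inverse by (G4). Its right hand side $-(X_k\nabla f(x_k)-\mu e,\ c(x_k))$ is bounded. This gives the first two bounds in (8).

Next, (2) yields $D_k=\tilde d_k^T\tilde H_k\tilde d_k-c(x_k)^T\lambda_k^+$. The component of $\tilde d_k$ orthogonal to $\ker\tilde A_k^T$ is $O(\theta_k)$, so the third bound follows from (G4).

For $y=x_k+\alpha d_k$, (9) follows by Taylor expansion from $A_k^Td_k=-c(x_k)$ and the inequality $-\ln(1+t)\le-t+Ct^2$ for $t\ge-\tau$. In Step 4.2 we have $c(x_k+d_k)=O(\|\tilde d_k\|^2)$. Hence $X_k^{-1}d_k^{\rm soc}=O(\|\tilde d_k\|^2)$, and the same expansions apply.

If $\theta_k=0$, then $k\notin\mathcal R_{\rm inc}$, and $d_k\ne0$ because $x_k$ is not a KKT point. Thus $D_k>0$ and $\alpha_k^{\min}=0$, and (3) holds for all $\alpha>0$. Therefore $k\notin\mathcal A$. □

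**Remark 2** Suppose that (G1) and (G2) hold, and that the gradients of the equality constraints and active bounds are linearly independent at all feasible points. As observed in [23, Section 3.1], (G3) and the bound on $\sigma_{\min}(\tilde A_k)$ then hold if Step 3 calls the restoration phase exactly when $\sigma_{\min}(\tilde A_k)\le b\,\theta_k$, for a fixed $b>0$. The other conditions can be met as follows.

(a) *Restoration.* For $k\notin\mathcal R_{\rm inc}$, begin Step 6 with $y_0=x_k$ and

$$y_{l+1}=y_l-X_k\tilde A_k(\tilde A_k^T\tilde A_k)^{-1}c(y_l).$$

Return the first $y_l$ that is outside the filter and has $\theta(y_l)\le(1-\gamma_\theta)\theta_k$. Change to any other procedure if positivity is lost or $\theta$ is not halved. For small $\theta_k$, induction gives $\|X_k^{-1}(y_l-x_k)\|\le C\theta_k<1$ and $\theta(y_{l+1})\le C\theta_k\theta(y_l)\le\theta(y_l)/2$. Since $\Theta_k>0$, the iteration terminates, and Assumption R holds.

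(b) *Hessians.* For $C^2$ data take $S=I$ and $W_k=\nabla^2_{xx}\mathcal L(x_k,\lambda_k)$, where $\lambda_k$ minimizes $\|X_k\nabla_x\mathcal L(x_k,\lambda)\|$. Then $\lambda_k$ and $W_k^0:=W_k-\mu X_k^{-2}$ are bounded. Fix $M_H\le\mu$. Take $\delta_k=0$ if this satisfies the last inequality in (G4), and otherwise any $\delta_k\le\|W_k^0\|$ that does. The value $\|W_k^0\|$ always qualifies. Theorem 2 below, which does not use Assumptions H, gives $r(x_k)\to0$. Hence $\lambda_k-\lambda(x_k)\to0$, and (H2) holds.

### 3.2 Feasibility and Convergence of the Barrier Function Values

Note that $\varphi_k$ is bounded below and $\theta_k$ is bounded above. The first claim of the next lemma is the basic property of filters [5].

**Lemma 2** *Let Assumptions G and R hold, and put $a=s_\theta/s_\varphi$. Then $\theta_k\to0$ along $\mathcal A$, and $\varphi_{k+1}-\varphi_k\le C\theta_k^a$ for all large $k\in\mathcal A$.*

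**Proof.** Suppose $\theta_k\to\bar\theta>0$ along a subsequence of $\mathcal A$. Late members $j<l$ of this subsequence have $\theta_l>(1-\gamma_\theta)\theta_j$. By (6), $\varphi_l\le\varphi_j-\gamma_\varphi\bar\theta/2$, which contradicts the lower bound on $\varphi_k$.

For large $k\in\mathcal R$, Assumption R gives $\varphi_{k+1}-\varphi_k\le C\theta_k$. For $k\in\mathcal A\setminus\mathcal R$ the condition (3) fails. Thus either $D_k\le0$, or

$$\alpha_kD_k\le(\alpha_kD_k^{s_\varphi})^{1/s_\varphi}\le C\theta_k^a.$$

In both cases (8) gives $\alpha_k\|\tilde d_k\|^2\le C\theta_k^a$ and $-\alpha_kD_k\le C\theta_k$. The claim now follows from (9). □

These increases need not be summable. However, the filter allows a net increase of $\varphi$ only at the price of a geometric decrease of $\theta$.

**Theorem 1** *Under Assumptions G and R, the sequence $\{\varphi_k\}$ converges, $\theta_k\to0$, and the iterates lie in a compact subset of $\{x>0\}$.*

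**Proof.** Given $\epsilon>0$, choose $K$ such that $\theta_i\le\epsilon$ and the bound of Lemma 2 hold for all $i\in\mathcal A$ with $i\ge K$. Let $l>k\ge K$ with $\varphi_l>\varphi_k$.

Let $i_1$ be the last index minimizing $\varphi_i$ over $k\le i\le l$. As long as $i_q<l$, let $i_{q+1}$ be the last index minimizing $\varphi_i$ over $i_q<i\le l$. This produces $i_1<\dots<i_{p+1}=l$ with

$$\varphi_{i_1}\le\varphi_k,\qquad\varphi_{i_q}<\varphi_{i_{q+1}}\le\varphi_{i_q+1}\quad(q=1,\dots,p).$$

Iterations outside $\mathcal A$ decrease $\varphi$, so $i_1,\dots,i_p\in\mathcal A$. By (6), $\theta_{i_{q+1}}\le(1-\gamma_\theta)\theta_{i_q}$. Consequently,

$$\varphi_l-\varphi_k\le\sum_{q=1}^p(\varphi_{i_q+1}-\varphi_{i_q})\le\frac{C\epsilon^a}{1-(1-\gamma_\theta)^a}.$$

Since $\epsilon$ is arbitrary, $\limsup\varphi_k\le\liminf\varphi_k<\infty$, and $\{\varphi_k\}$ converges.

For $k\notin\mathcal A$, the relations (3), (4), and $D_k\le C$ give $\varphi_k-\varphi_{k+1}\ge\theta_k^{s_\theta}/C$. Together with Lemma 2 this shows $\theta_k\to0$. Finally, $\varphi_k$, $f(x_k)$, and $x_k$ are bounded, so each $\ln x_k^{(i)}$ is bounded below. □

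For large $k$ we now have $k\notin\mathcal R_{\rm inc}$, and (G4) also holds for the unscaled matrices, with other constants. In particular, $A$ has full rank at every limit point. The first row of (2) can be written as $H_kd_k+A_k(\lambda_k^+-\lambda(x_k))=-r(x_k)$. Therefore, for large $k$,

$$P(x_k)H_kd_k=-r(x_k),\qquad\rho_k/C\le\|d_k\|\le C\rho_k, \tag{10}$$

and $\|\tilde d_k\|$ satisfies bounds of the same form.

### 3.3 First Order Optimality

The next lemma follows the idea of [23, Lemma 10].

**Lemma 3** *Let Assumptions G and R hold, and let $\epsilon>0$. All sufficiently large $k$ with $\rho_k\ge\epsilon$ satisfy $k\notin\mathcal A$ and $\varphi_k-\varphi_{k+1}\ge\alpha_k/C$. If $\mathcal A$ is finite, the step sizes of these iterations are bounded away from zero.*

**Proof.** By (8), (10), and $\theta_k\to0$, the numbers $D_k$ are bounded away from zero for the iterations in question. By Lemma 1 there is $\bar\alpha>0$, independent of $k$, such that $\bar\alpha<\alpha_k^{\max}$ and (4) holds for $y=x_k+\alpha d_k$ whenever $\alpha\le\bar\alpha$.

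If $\theta_k=0$, then $k\notin\mathcal A$ by Lemma 1. Let $\theta_k>0$. By (9) there is $c_1>0$ such that $\theta(y)<\theta_k$ for $0<\alpha\le c_1\theta_k$. For large $k$ we have $c_1\theta_k\le\bar\alpha$, so these trial points strictly improve both measures. By (6) they lie outside the filter.

Since $s_\theta>1$, for large $k$ every $\alpha\ge\tau_1c_1\theta_k$ satisfies (3) and exceeds $\alpha_k^{\min}$. Backtracking cannot skip the interval $[\tau_1c_1\theta_k,c_1\theta_k]$. Hence a step size satisfying (3) is accepted. This proves $k\notin\mathcal A$, and (4) gives the stated decrease.

If $\mathcal A$ is finite, then $\Theta_k$ is eventually constant. By (9) we may reduce $\bar\alpha$ so that $\theta(y)<\Theta_k$ for $\alpha\le\bar\alpha$ and large $k$. The preceding argument, applied to the interval $[\tau_1\bar\alpha,\bar\alpha]$, yields $\alpha_k\ge\tau_1\bar\alpha$. □

**Theorem 2** *Under Assumptions G and R, we have $\rho_k\to0$, $d_k\to0$, and $s_k\to0$. In particular, every limit point is a KKT point of (1).*

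**Proof.** Suppose that a limit point $\bar x$ has $\rho(\bar x)>0$. Choose a ball $U$ around $\bar x$ on which $\rho\ge\epsilon>0$. By Lemmas 1 and 3, late iterates in $U$ satisfy

$$\|s_k\|\le C\alpha_k\le C(\varphi_k-\varphi_{k+1}).$$

Since $\{\varphi_k\}$ is a Cauchy sequence, the iterates never leave $U$ once a sufficiently late one is sufficiently close to $\bar x$. Lemma 3 then shows that $\mathcal A$ is finite, and hence that $\varphi_k-\varphi_{k+1}$ is eventually bounded away from zero. This contradicts Theorem 1.

Thus $\rho_k\to0$. The other limits follow from (9), (10), and Assumption R. □

The criticality measure $\chi(x_k)$ of [23] is the norm of an orthogonal projection of $\tilde d_k$. Theorem 2 therefore replaces $\liminf\chi(x_k)=0$ by $\lim\chi(x_k)=0$, for any matrices $H_k$ satisfying (G4).

### 3.4 Second Order Optimality

Only one property of the vectors $\xi_j$ will be used. We call a run *exhaustive* if the following holds for every limit point $\bar u$ of $\{u_j\}$, every $N\ge0$, and all $\bar\xi_0,\dots,\bar\xi_N\in\Xi$:

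$$(\bar u,\bar\xi_0,\dots,\bar\xi_N)\ \text{ is a limit point of the sequence }\ (u_j,\xi_j,\dots,\xi_{j+N}).$$

A run with finitely many epochs is trivially exhaustive.

**Lemma 4** *With Rule 1 the run is almost surely exhaustive. With Rule 2 every run is exhaustive.*

**Proof.** Let $O$ be an open ball in the state space, and let $O'$ be an open ball meeting $\Xi^{N+1}$, both with rational center and radius. There are countably many triples $(N,O,O')$. It therefore suffices to show, for each of them, that if $u_j\in O$ infinitely often, then $(\xi_j,\dots,\xi_{j+N})\in O'$ for infinitely many of these $j$.

*Rule 1.* Let $J_1$ be the first $j$ with $u_j\in O$, and let $J_{i+1}$ be the first such $j>J_i+N$. Given the history before $\xi_{J_i}$ is drawn, the next $N+1$ draws lie in $O'$ with a fixed probability $\pi>0$. The probability that $J_i,\dots,J_{i+l}$ are all finite and that all these trials fail is at most $(1-\pi)^{l+1}$. Letting $l\to\infty$ for each $i$ proves the claim.

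*Rule 2.* We use a finite injury argument, as in computability theory [22]. We may assume that there are infinitely many epochs. Suppose that the tasks with index below $p$ are inactive from some epoch on. A later activation of task $p$ is never abandoned, so it completes the task and is not repeated. By induction, every task is active during only finitely many epochs.

If the ball of task $p$ contains $u_j$ infinitely often, it does so for some $j\ge p$ after the tasks with smaller index have become permanently inactive. At that time task $p$ is already completed, is active, or is activated. Hence it is eventually completed. Infinitely many tasks have the ball $O$ and a list in $O'$, and the claim follows. □

*Setting for Lemmas 5–8.* We fix a run satisfying Assumptions G, R, and H, and suppose that it has a limit point $\bar x$ that is a strict saddle point. A bar over $A$, $P$, $S$, or $W$ denotes the value at $\bar x$. Let the columns of $Z$ be a basis of $\ker\bar A^T$ with $Z^T\bar SZ=I$. We put

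$$B:=Z^T\bar WZ,\qquad g(x):=Z^Tr(x),\qquad\zeta_k:=Z^T\xi_{j(k)},\qquad G_k:=\beta B+\delta_k(I+\zeta_k\zeta_k^T).$$

The matrix $B$ has a negative eigenvalue, and $g_k\to0$ by Theorem 2.

A statement holds *near $\bar x$* if there are $K$ and $R>0$ such that it holds for all $k\ge K$ with $\|x_k-\bar x\|\le R$. A quantity indexed by $k$ is $o(1)$ if it tends to zero along every subsequence with $x_k\to\bar x$.

The first lemma describes regular steps and restoration steps by one recursion.

**Lemma 5** *There are constants $0<c_0\le1\le C_0$, numbers $0\le\epsilon_k=o(1)$, and numbers $\Delta_k\in[\alpha_k\theta_k/2,\ \theta_k]$ such that near $\bar x$*

$$c_0\le\delta_k\le C_0,\qquad c_0I\preceq G_k\preceq C_0I,\qquad G_k-B\succeq c_0I, \tag{11}$$

$$g_{k+1}=(I-\alpha_kBG_k^{-1})g_k+e_k,\qquad\|e_k\|\le C_0\Delta_k+\epsilon_k\alpha_k\|g_k\|, \tag{12}$$

$$\theta_{k+1}\le\theta_k-\Delta_k+\epsilon_k\alpha_k\|g_k\|, \tag{13}$$

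$$\|s_k\|+\|g_{k+1}-g_k\|\le C_0\ell_k,\qquad\text{where }\ \ell_k:=\alpha_k\|g_k\|+\Delta_k. \tag{14}$$

*Moreover, $\rho_k\le C(\|g_k\|+\theta_k)$ near $\bar x$.*

**Proof.** The matrices $Z^TH_kZ$ are bounded and uniformly positive definite near $\bar x$, because $P(x_k)Z=Z+o(1)$. By (7) and (H2), $\delta_k$ is therefore bounded and $Z^TH_kZ=G_k+o(1)$. This gives the two-sided bound on $G_k$.

In variant (N), let $Bv=-\nu v$ with $\nu>0$ and $\|v\|=1$. From $v^TG_kv>0$ we get $\delta_k(1+\|\zeta_k\|^2)>\nu$, and also $G_k-B\succeq\delta_kI$. In variant (P), $G_k-B\succeq I-B\succ0$ by (H2). This proves (11).

Since $r(x_k)=\bar Pr(x_k)+o(\|r(x_k)\|)$, we have $\|r(x_k)\|\le C\|g_k\|$, which is the last claim. The function $g$ is continuously differentiable around $\bar x$. Its derivative at $\bar x$ is $Z^T\bar W$, because $Z^T\bar A=0$. Using $s_k\to0$ and (10), we obtain

$$g_{k+1}=g_k+Z^T\bar Ws_k+o(\|s_k\|),\qquad Z^TH_kd_k=-g_k+o(\rho_k). \tag{15}$$

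For $k\in\mathcal R$ we have $\alpha_k=0$. Then (12)–(14) follow from Assumption R with $\Delta_k=\gamma_\theta\theta_k$.

For $k\notin\mathcal R$ set $\Delta_k=\alpha_k\theta_k/2$. Since $A_k^Td_k=-c(x_k)$, we have $(I-\bar P)d_k=O(\theta_k)+o(\rho_k)$. The second relation in (15) therefore gives

$$d_k=-ZG_k^{-1}g_k+O(\theta_k)+o(\|g_k\|).$$

By (9), $s_k=\alpha_kd_k+o(\alpha_k\rho_k)$ and $\theta_{k+1}\le(1-\alpha_k)\theta_k+o(\alpha_k\rho_k)$. The latter implies (13). Inserting the former into (15) gives (12) and (14). □

Next we identify a region that late iterates cannot enter. The argument is modeled on Chetaev's instability theorem (see [11]).

Let $\Pi$ be the orthogonal projector onto $\ker B$. Define $b_1=1/(4C_0)$, $b_2=16C_0/c_0^2$, and

$$Q(h):=h^TB^+h+\omega_0\|\Pi h\|^2,\qquad\omega_0:=2b_2\|B^+\|/b_1.$$

Let $\alpha\in[0,1]$, and let $G$ be a symmetric matrix with

$$\tfrac12c_0I\preceq G\preceq2C_0I,\qquad G-B\succeq\tfrac12c_0I. \tag{16}$$

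With $w=G^{-1}h$ we have $\Pi Bw=0$ and $w^TBw\le h^Tw$. Hence

$$\begin{aligned}Q(h-\alpha BG^{-1}h)-Q(h)&=-2\alpha(h-\Pi h)^Tw+\alpha^2w^TBw\\&\le-\alpha\,h^TG^{-1}h+2\alpha\|\Pi h\|\|w\|\\&\le-\alpha\big(b_1\|h\|^2-b_2\|\Pi h\|^2\big).\end{aligned} \tag{17}$$

If $Q(h)\le0$, then $\omega_0\|\Pi h\|^2\le\|B^+\|\|h\|^2$. In that case the right hand side is at most $-\alpha b_1\|h\|^2/2$.

**Lemma 6** *There are $\omega_1,\omega_2>0$ such that*

$$V_k:=Q(g_k)+\omega_1\theta_k\|g_k\|+\omega_2\theta_k^2\ \ge\ 0\qquad\text{near }\bar x.$$

**Proof.** For any positive weights we have $-V_k\le\|B^+\|\|g_k\|^2$. Let $\omega_2=\|B^+\|/\eta^2$, where $\eta\in(0,1]$ will be fixed below.

Consider an iterate near $\bar x$ with $\epsilon_k\le\eta$ and $V_k<0$. Then $Q(g_k)<0$ and $\theta_k\le\eta\|g_k\|$. By Lemma 5,

$$\theta_{k+1}\le2\eta\|g_k\|,\qquad\|g_{k+1}\|\le(1+2C_0)\|g_k\|,\qquad\|e_k\|\le(1+C_0)\|g_k\|.$$

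From (12)–(14) and (17) we obtain

$$\begin{aligned}Q(g_{k+1})-Q(g_k)&\le-\tfrac12b_1\alpha_k\|g_k\|^2+C_1\|g_k\|\big(\Delta_k+\epsilon_k\alpha_k\|g_k\|\big),\\ \theta_{k+1}\|g_{k+1}\|-\theta_k\|g_k\|&\le-\Delta_k\|g_k\|+\epsilon_k\alpha_k\|g_k\|^2+2C_0\eta\|g_k\|\ell_k,\\ \theta_{k+1}^2-\theta_k^2&\le3\epsilon_k\alpha_k\|g_k\|^2,\end{aligned}$$

where $C_1$ does not depend on $\eta$ or $\omega_1$. Choose $\omega_1=C_1+b_1/2$, and then $\eta$ with $2C_0\omega_1\eta\le b_1/8$. Near $\bar x$ we also have $(C_1+\omega_1+3\omega_2)\epsilon_k\le b_1/8$. The weighted sum of the three inequalities then gives

$$V_{k+1}\le V_k-\tfrac14b_1\|g_k\|\ell_k.$$

Both $\sqrt{-V_k}$ and $\sqrt{-V_{k+1}}$ are at most $C\|g_k\|$. With (14) we find $c_2>0$ such that

$$\sqrt{-V_{k+1}}\ \ge\ \sqrt{-V_k}+c_2\|s_k\|. \tag{18}$$

Choose $K$ and $R$ such that (18) holds whenever $k\ge K$, $\|x_k-\bar x\|\le2R$, and $V_k<0$. Increase $K$ until $\|B^+\|^{1/2}\|g_l\|<c_2R$ for all $l\ge K$.

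Now suppose that $V_k<0$ for some $k\ge K$ with $\|x_k-\bar x\|\le R$. If all later iterates stay within distance $2R$ of $\bar x$, then $V_l\le V_k<0$ for all $l\ge k$. This contradicts $g_l\to0$. Otherwise, let $x_l$ be the first later iterate outside this ball. Summing (18) gives $\sqrt{-V_l}\ge c_2R$, which contradicts the choice of $K$. □

When the infeasibility is negligible, the errors in (12) remain negligible over any bounded sum of step sizes, however many iterations this takes.

**Lemma 7** *Let $T>0$, and let $l$ run through a subsequence with $x_l\to\bar x$ and $\theta_l/\|g_l\|\to0$. Put $I_l=\{k\ge l:\sum_{i=l}^{k-1}\alpha_i\le T\}$. Then, for large $l$ and uniformly in $k\in I_l$,*

$$x_k\to\bar x,\qquad\theta_k+\sum_{i=l}^{k-1}\|e_i\|=o(\|g_l\|),\qquad\|g_l\|/C\le\|g_k\|\le C\|g_l\|.$$

**Proof.** Let $\psi_i=\|g_i\|+C_0\theta_i$. Suppose that Lemma 5 applies, with $\epsilon_i\le1$, for $l\le i<k$. Then (13) and (14) give $\psi_{i+1}\le(1+2C_0\alpha_i)\psi_i$. Hence $\psi_i\le C\|g_l\|$ for $l\le i\le k$. Summing (13) yields

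$$\theta_k+\sum_{i=l}^{k-1}\Delta_i\le\theta_l+C\|g_l\|\max_{l\le i<k}\epsilon_i. \tag{19}$$

By (14), $\|x_k-x_l\|\le C\|g_l\|$, with $C$ independent of $k$ and $l$. For large $l$, induction on $k$ now shows that the supposition is valid throughout $I_l$, and that $x_k\to\bar x$ uniformly. The maximum in (19) therefore tends to zero, and the second claim follows from (12).

It remains to prove the lower bound. By (11), $G_i-\alpha_iB\succeq c_0I$. Hence the matrix

$$(I-\alpha_iBG_i^{-1})^{-1}=I+\alpha_iB(G_i-\alpha_iB)^{-1}$$

has norm at most $1+C\alpha_i$. Solving (12) backwards gives $\|g_l\|\le e^{CT}\big(\|g_k\|+o(\|g_l\|)\big)$. □

We now use the perturbations. One suitably perturbed epoch creates a component of $g_k$ along a direction of negative curvature. A bounded number of nearly unperturbed epochs then amplifies this component until $V_k<0$.

**Lemma 8** *If the run is exhaustive, then $\|g_k\|\le C\theta_k$ near $\bar x$.*

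**Proof.** Otherwise there is a subsequence as in Lemma 7. Take $T=2$. Since $g_k\to0$, the lower bound in that lemma shows that $I_l$ is finite. Thus the epoch containing $l$ ends, and the first index of the next epoch belongs to $I_l$.

It follows that there are infinitely many epochs, and that $\{u_j\}$ has a limit point $\bar u=(\bar x,\hat r,0)$ with $\|\hat r\|=1$ and $\bar A^T\hat r=0$. Put $\hat g=Z^T\hat r\ne0$.

*Choice of the perturbation.* We select a unit vector $v$ with $Bv=-\nu v$ and $\nu>0$, and a vector $\zeta$, as follows.

- Case a) If $v$ can be chosen with $v^T\hat g\ne0$, do so, and set $\zeta=0$.
- Case b) Otherwise take any such $v$. There is a unit vector $z$ with $Bz=bz$, $b\ge0$, and $p_*:=z^T\hat g>0$. Set $\zeta=t(v+z)$.

The number $t>0$ and an integer $N\ge1$ will be fixed below, in this order. We take $t$ so small that $\bar\xi:=\bar SZ\zeta\in\Xi$. Note that $Z^T\bar\xi=\zeta$.

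*Reduction to a linear recursion.* Since the run is exhaustive, there is a subsequence of epochs $j$ along which

$$u_j\to\bar u,\qquad\xi_j\to\bar\xi,\qquad\xi_{j+1},\dots,\xi_{j+N}\to0.$$

Write $l=k_j$ and $l'=k_{j+N+1}$. Lemma 7 with $T=2N+2$ covers all indices $l\le k\le l'$.

Let $M_k=\beta B+\delta_kI$. Define $\hat G_k=M_k+\delta_k\zeta\zeta^T$ in epoch $j$, and $\hat G_k=M_k$ in the next $N$ epochs. Then $G_k-\hat G_k\to0$ uniformly, so $\hat G_k$ satisfies (16) for large $j$. Define

$$h_l=\hat g,\qquad h_{k+1}=(I-\alpha_kB\hat G_k^{-1})h_k\quad(l\le k<l').$$

By (12), the differences $E_k=\|g_k/\rho_l-h_k\|$ satisfy

$$E_{k+1}\le(1+C\alpha_k)E_k+C\alpha_k\|G_k-\hat G_k\|+\|e_k\|/\rho_l.$$

Since $E_l\to0$, Lemma 7 gives $E_{l'}\to0$ and $\theta_{l'}/\rho_l\to0$. Therefore

$$V_{l'}/\rho_l^2-Q(h_{l'})\to0. \tag{20}$$

*The first epoch.* Let $a_k=-v^Th_k$. We claim that $|a_{k_{j+1}}|\ge a_*$ for a constant $a_*>0$ independent of $j$ and $N$. Put $m_k=\delta_k-\beta\nu$. Whenever $\hat G_k=M_k$, we have

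$$a_{k+1}=(1+\alpha_k\nu/m_k)\,a_k,\qquad0<m_k\le2C_0. \tag{21}$$

In Case a) the claim therefore holds with $a_*=|v^T\hat g|$.

In Case b), put $q=c_0/(8C_0)$ and require $t^2\le q$. Then $\|\delta_k\zeta\zeta^T\|\le c_0/4$. By (16), the eigenvalues $m_k$ and $m_k'=\delta_k+\beta b$ of $M_k$ lie in $[c_0/4,2C_0]$, and $m_k'-b\ge c_0/4$. The Sherman–Morrison formula gives

$$\hat G_k^{-1}=M_k^{-1}-\vartheta_kM_k^{-1}\zeta\zeta^TM_k^{-1},\qquad\vartheta_k=\frac{\delta_k}{1+\delta_kt^2(1/m_k+1/m_k')}\in[c_0/2,\ C_0].$$

With $p_k=z^Th_k$ we obtain

$$a_{k+1}=a_k+\frac{\alpha_k\nu}{m_k}\left[\Big(1-\frac{\vartheta_kt^2}{m_k}\Big)a_k+\frac{\vartheta_kt^2}{m_k'}\,p_k\right],\qquad p_{k+1}=\Big(1-\frac{\alpha_kb}{m_k'}\Big)p_k+O(\alpha_kt^2).$$

The constant in the last term is independent of $t$, $j$, and $N$, because $\|h_k\|\le e^{4\|B\|/c_0}\|\hat g\|$ in this epoch.

Since $b/m_k'\le1-q$, the factor multiplying $p_k$ in the second recursion lies in $[q^{\alpha_k},1]$. Thus $p_k\ge q^2p_*-O(t^2)$. We fix $t$ so small that $p_k\ge q^2p_*/2$ throughout the epoch.

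As $a_l=0$ and $\vartheta_kt^2/m_k\le1/2$, the numbers $a_k$ remain nonnegative. Each step increases $a_k$ by at least $\alpha_ka_*$, where $a_*=\nu c_0t^2q^2p_*/(16C_0^2)$. The step sizes of the epoch sum to at least 1, which proves the claim.

*The following $N$ epochs.* By (21), each of them multiplies $|a_k|$ by at least $\Gamma:=1+\nu/(2C_0)$. Hence $\|h_k\|\ge a_*\Gamma^{N-1}$ throughout the last one. Moreover, $\Pi h_k=\Pi\hat g$ for all $k$. Summing (17) over $l\le k<l'$ gives

$$Q(h_{l'})\le Q(\hat g)+(2N+2)\,b_2\|\hat g\|^2-b_1a_*^2\,\Gamma^{2N-2}.$$

Fix $N$ so that the right hand side is at most $-1$. By (20), $V_{l'}<0$ for large $j$. Since $x_{l'}\to\bar x$, this contradicts Lemma 6. □

The only remaining way to approach a strict saddle point is transversal to the feasible set. The proof of the main theorem excludes it.

**Theorem 3** *Let $\sigma>0$ be arbitrary, and let the vectors $\xi_j$ be chosen by Rule 2. In every run that satisfies Assumptions G, R, and H, every limit point $x_*$ of $\{x_k\}$ satisfies $x_*>0$ and*

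$$c(x_*)=0,\qquad\nabla_x\mathcal L(x_*,\lambda(x_*))=0,\qquad d^TW(x_*)\,d\ge0\quad\text{for all }d\in\ker A(x_*)^T.$$

*With Rule 1 the same statement holds outside an event of probability zero.*

**Proof.** By Lemma 4 it suffices to consider an exhaustive run. By Theorems 1 and 2, only the last inequality remains to be shown. Suppose that a limit point $\bar x$ is a strict saddle point, and use the notation above.

*The whole sequence converges to $\bar x$.* By Lemma 8, $\alpha_k\|g_k\|\le C\Delta_k$ near $\bar x$. Hence (13) and (14) give

$$\theta_{k+1}\le\theta_k-\Delta_k/2,\qquad\|s_k\|\le C(\theta_k-\theta_{k+1})\qquad\text{near }\bar x.$$

Start from a late iterate $x_l$ close to $\bar x$. By induction, all later iterates stay within distance $C\theta_l$ of $x_l$. Since $\|x_l-\bar x\|+C\theta_l$ can be made arbitrarily small, $x_k\to\bar x$. For all $k$ beyond some index $K$, the sequence $\theta_k$ is nonincreasing and $0<\rho_k\le C\theta_k$.

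*Full steps are accepted.* For large $k$ we have $\alpha_k^{\max}=1>\alpha_k^{\min}$. Also $D_k\le C\theta_k$ and $s_\varphi>s_\theta$, so (3) fails. By (9) and (10),

$$\theta(x_k+d_k)\le C\theta_k^2<\min\{\Theta_K,\ (1-\gamma_\theta)\theta_k\}.$$

Thus (5) holds. The trial point is outside $\mathcal F_K$, and by the monotonicity of $\theta_k$ it is also outside every region added to the filter since then. Hence $x_{k+1}=x_k+d_k$, and every late epoch consists of one iteration.

Furthermore, $\|g_{k+1}\|\le C\theta_{k+1}=o(\rho_k)$. Now (15) gives

$$Z^T\bar Wd_k=-g_k+o(\rho_k),\qquad Z^TH_kd_k=-g_k+o(\rho_k). \tag{22}$$

*The relations (22) cannot hold for all perturbations.* Let $(\bar x,\hat r,\hat c)$ be a limit point of $\{u_j\}$, and put $\hat g=Z^T\hat r$. We have $\hat c\ne0$, because $\rho_k\le C\theta_k$.

Let $\xi\in\Xi$. The run is exhaustive, so there is a subsequence along which the states tend to $(\bar x,\hat r,\hat c)$ and the perturbations tend to $\xi$. We may also assume that $d_k/\rho_k\to d$ and $\delta_k\to\delta\ge c_0$. Pass to the limit in (2) and (22), and recall that $\delta=1$ if $\beta=0$. This shows that for every $\xi\in\Xi$ the system

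$$\bar A^Td=-\hat c,\qquad Z^T\bar Wd=-\hat g,\qquad Z^T(\bar S+\xi\xi^T)d=-(1-\beta)\hat g \tag{23}$$

has a solution $d$.

Let $d^0$ be a solution for $\xi=0$. It is not in the range of $Z$, because $\hat c\ne0$. Let $Bv=-\nu v$ with $\nu>0$ and $v\ne0$. For small $t>0$ we can therefore find $\xi\in\Xi$ with $Z^T\xi=tv$ and $\xi^Td^0=t$. Let $d$ solve (23) for this $\xi$. Subtracting the two systems gives

$$d-d^0=Zw,\qquad Bw=0,\qquad w=-t\,(\xi^Td)\,v.$$

The last two equations imply $\xi^Td=0$ and $w=0$. But then $d=d^0$, so $\xi^Td=t\ne0$. This contradiction completes the proof. □

**Remark 3** Theorem 3 also justifies a second order stopping test in the overall barrier method. For every $\epsilon>0$, a run covered by the theorem reaches a point $x$ with $\rho(x)\le\epsilon$ at which $W(x)+\epsilon I$ is positive semidefinite on $\ker A(x)^T$.

Let $x^l$ be such points for $\mu_l\to0$ and $\epsilon_l\to0$, and let $x^l\to x_*$. Suppose that $f$ and $c$ are $C^2$ around $x_*$, and that the gradients of the equality constraints and active bounds are linearly independent there. Then the multipliers $(\lambda(x^l),\mu_l(X^l)^{-1}e)$ converge, and $x_*$ is a KKT point of the original problem. Any $d$ orthogonal to these gradients is a limit of vectors $d^l\in\ker A(x^l)^T$ that vanish in the active components. Since $\mu_l\|(X^l)^{-1}d^l\|^2\to0$, the Hessian of the original Lagrangian is positive semidefinite on the subspace of such $d$.

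## 4 Local Convergence

The local analysis in [23] assumes that the iterates converge to a point satisfying the second order sufficient conditions. We can now derive this hypothesis from nondegeneracy alone.

We use the following case of [23, Theorem 3]. Suppose that Assumptions G hold, that $f$ and $c$ are $C^2$, and that $x_k\to x_*>0$, where $x_*$ is a KKT point, $A(x_*)$ has full rank, and $W(x_*)$ is positive definite on $\ker A(x_*)^T$. Suppose also that Step 4.2 is always carried out, and that

$$\big(\nabla^2_{xx}\mathcal L(x_k,\lambda(x_*))-H_k\big)d_k=o(\|d_k\|). \tag{24}$$

Then $\alpha_k=1$ for all large $k$, and the convergence is superlinear.

**Theorem 4** *Consider an exhaustive run satisfying Assumptions G, R, and H. Suppose that the reduced Hessian of the Lagrangian is nonsingular at one limit point $x_*$. Then $x_*$ is a strict local minimizer of (1), and $x_k\to x_*$. If, in addition, variant (N) is used with $\delta_k\to0$ and Step 4.2 is always carried out, the convergence is superlinear.*

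**Proof.** The proof of Theorem 3 applies to every exhaustive run, so the reduced Hessian at $x_*$ is positive semidefinite. Being nonsingular, it is positive definite. Thus $x_*$ is a strict local minimizer and an isolated KKT point.

The set of limit points of a bounded sequence with $s_k\to0$ is connected [17]. By Theorem 2 it consists of KKT points, so it equals $\{x_*\}$. Finally, (7), (H2), and $\delta_k\to0$ imply (24). □

**Remark 4** The rule of Remark 2(b) eventually gives $\delta_k=0$, provided $M_H$ is below the smallest eigenvalue of the scaled reduced Hessian at $x_*$.

The nondegeneracy hypothesis is generic, by a standard argument of Morse theory [14]. Let $\mathcal M$ be the manifold of feasible points $x>0$ at which $A(x)$ has full rank. The map $(x,\lambda)\mapsto-\nabla_x\mathcal L(x,\lambda)$ from $\mathcal M\times\mathbb R^m$ to $\mathbb R^n$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem [21], almost every $a\in\mathbb R^n$ is a regular value. For such $a$, all KKT points in $\mathcal M$ of the problem with objective $\varphi(x)+a^Tx$ have a nonsingular reduced Hessian.

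## 5 Alternative Choices of the Hessian Approximation

We show that Theorem 3 fails for two natural simplifications of (7). In both examples $n=3$, $x=Le+(u,v,w)$, and $c(x)=w$. We choose a smooth $f$ such that $\varphi(x)=\psi(u,v)$ for $|u|,|v|,|w|\le10$. The constant $L$ is so large that this box lies in $\{x>0\}$ and $\alpha_k^{\max}=1$ in all iterations below. Assumptions G and R hold in both examples.

### 5.1 Regularization without Perturbation

A random starting point cannot replace the rank-one term. The construction is similar to [15, Remark 6]. Let $\psi$ be smooth, with

$$\psi=\tfrac12(u-1)^2+\tfrac12v^2+1\quad\text{for }u\ge3,\qquad\psi=\tfrac12u^2-\tfrac12v^2\quad\text{for }u\le2.$$

Use variant (N) with exact Hessians, $S=I$, and $\xi_j=0$. Take $\delta_k=0$ if the reduced Hessian is positive definite, and $\delta_k=2$ otherwise.

From every point near $(4,0,0)$, the first full step leads to $(1,0,0)$. This point is feasible and decreases $\varphi$ by $(1+D_0)/2$, so it is accepted.

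From $(u,0,0)$ with $0<u\le1$, the full step leads to $(2u/3,0,0)$. Here $D_k=u^2/3$ and $\varphi$ decreases by $5u^2/18$, so (3) and (4) hold. Hence the iterates converge to the strict saddle point $(0,0,0)$ from an open set of starting points.

### 5.2 Perturbation of Arbitrary Matrices

It is also not enough to perturb arbitrary matrices satisfying (G4). Let $\psi=\frac12u^2-\frac12v^2$, and consider points with $w=0$, $0<u\le1$, and $|v|\le u/2$. Put

$$\hat d=(-u/2,\,-v,\,0),\qquad\hat D=-\nabla\varphi^T\hat d=\tfrac12u^2-v^2\ge\tfrac14u^2,\qquad\hat H=I-\frac{\hat d\hat d^T}{\|\hat d\|^2}+\frac{\nabla\varphi\nabla\varphi^T}{\hat D}.$$

Then $\hat H\hat d=-\nabla\varphi$. The matrix $\hat H$ is positive definite and is a continuous function of $v/u\in[-\frac12,\frac12]$. Its eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$.

Let $H_k$ be any symmetric matrix within distance $\epsilon$ of $\hat H$. The full step leads to a feasible point $y=(u/2,0,0)+O(\epsilon u)$, and

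$$\varphi_k-\varphi(y)-D_k/2=u^2/8+O(\epsilon u^2).$$

For small $\epsilon$ the step is accepted, and $y$ lies again in the set under consideration. Thus the iterates converge to the saddle point for every sequence of sufficiently small perturbations.

## 6 Conclusions

Under boundedness and regularity assumptions as in [23], the line search filter method has stronger convergence properties once two of its free components are specified. With short restoration steps that reduce the infeasibility, all limit points of a nonterminating run are KKT points. If, in addition, the data are $C^2$ and the Hessian approximation is chosen as in (7) and (H2), they are all second order stationary, almost surely under Rule 1 and always under Rule 2. The acceptance tests are unchanged, and the local convergence theory remains applicable.

The analysis gives no bound on the number of iterations spent near a saddle point, and it does not cover a run that lands exactly on one and stops. An extension to active set SQP methods is left open.

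## References

[1] R. H. Byrd, R. B. Schnabel, and G. A. Shultz. A trust region algorithm for nonlinearly constrained optimization. *SIAM Journal on Numerical Analysis*, 24:1152–1170, 1987.

[2] Z. Chen, Y. Li, and J. Lu. On the global convergence of randomized coordinate gradient descent for nonconvex optimization. *SIAM Journal on Optimization*, 33:713–738, 2023.

[3] N. Dimou and M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.

[4] F. Facchinei and S. Lucidi. Convergence to second order stationary points in inequality constrained optimization. *Mathematics of Operations Research*, 23:746–766, 1998.

[5] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, and A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM Journal on Optimization*, 13:635–659, 2002.

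[6] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91:239–269, 2002.

[7] R. Fletcher, S. Leyffer, and Ph. L. Toint. On the global convergence of a filter-SQP algorithm. *SIAM Journal on Optimization*, 13:44–59, 2002.

[8] P. E. Gill, V. Kungurtsev, and D. P. Robinson. Direction of negative curvature for regularized SQP. arXiv:1205.2304, 2012.

[9] C. C. Gonzaga, E. Karas, and M. Vanti. A globally convergent filter method for nonlinear programming. *SIAM Journal on Optimization*, 14:646–669, 2003.

[10] E. W. Karas, A. P. Oening, and A. A. Ribeiro. Global convergence of slanting filter methods for nonlinear programming. *Applied Mathematics and Computation*, 200:486–500, 2008.

[11] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

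[13] J. M. Martínez and E. A. Pilotta. Inexact-restoration algorithm for constrained optimization. *Journal of Optimization Theory and Applications*, 104:135–163, 2000.

[14] J. Milnor. *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

[15] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[16] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[17] A. M. Ostrowski. *Solution of Equations and Systems of Equations*. Academic Press, second edition, 1966.

[18] Y. Pei, Y. Lin, S. Fu, Z. Li, and D. Zhu. A second-order descent interior-point algorithm for optimization with general inequality constraints. arXiv:2612.44691.

[19] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712, 1990.

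[20] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[21] A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48:883–890, 1942.

[22] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[23] A. Wächter and L. T. Biegler. Global and local convergence of line search filter methods for nonlinear programming. CAPD Technical Report B-01-09, Carnegie Mellon University, 2001. Revised May 2002.

[24] A. Wächter and L. T. Biegler. Line search filter methods for nonlinear programming: Motivation and global convergence; Local convergence. *SIAM Journal on Optimization*, 16:1–31 and 32–48, 2005.

[25] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.

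[26] H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek. A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575, 2026.
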